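\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Bes}{B^{\alpha}_{p,q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\med}{med}

\title{\textbf{A Short Proof of the Sample Complexity of Off-Policy Evaluation on Low-Dimensional Manifolds\\ using Convolutional Networks}}
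\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ji, Chen, Wang and Zhao that fitted Q-evaluation with convolutional networks has error $\widetilde O(H^2\kappa K^{-\alpha/(2\alpha+d)})$ when the state-action space is a $d$-dimensional manifold in $\RR^D$ and the Bellman operator has Besov smoothness $\alpha$. We give a short proof that quotes no result about neural networks or empirical processes. A convolutional network can run a program, one instruction per layer, and a Besov function can be evaluated by looking up a polynomial in one sorted table. The proof uses the same algorithm, network model and mismatch coefficient $\kappa$, stays within the same size bounds, and gives the same power of $D$. It also lowers the logarithmic factor from $\log^{5/2}K$ to $\log^{3/2}K$ and needs only $\alpha>d/p$.
\end{abstract}

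\section{Introduction}

Off-policy evaluation asks for the value of a target policy when the available data were collected under another policy. Fitted Q-evaluation (FQE) answers this question by a backward sequence of least-squares regressions. When states are images, the ambient dimension $D$ is very large, and a useful guarantee has to depend mainly on a smaller intrinsic dimension $d$.

\citet{ji} give such a guarantee for FQE with convolutional neural networks (CNNs). Most of their proof concerns the network. It expands the regression target in B-splines, builds a CNN for each spline, multiplies by approximate chart indicators, and merges the pieces into one architecture. Along the way it imports more than a dozen results, chiefly from \citet{suzuki}, \citet{oono}, \citet{liu} and \citet{chen}. We know of no other proof of their theorem.

\textbf{Main results.} This paper proves that theorem directly. Apart from standard facts about charts, the only result we import is Whitney's inequality for piecewise polynomials on a uniform grid.

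\noindent\textbf{(I)} With $K$ samples at each of $H$ steps, FQE over a CNN class with a constant number of channels and weights in $[-1,1]$ satisfies
\[
\EE|v^\pi-\widehat v^\pi|=O\Big(H^2\kappa\,(D^3/K)^{\frac{\alpha}{2\alpha+d}}\log^{3/2}K\Big),
\]
where $\kappa$ is the mismatch coefficient of \citet{ji}.

\noindent\textbf{(II)} Such CNNs approximate Besov functions on the manifold uniformly within $\eps$ using $O(D\log D+\eps^{-d/(2\alpha)}\log(2/\eps))$ layers.

The idea behind (II) is that interleaving the binary digits of a point turns every dyadic cube into an interval. The coefficients of an adaptive piecewise polynomial, with all its scales, are then step functions of one variable. A step function with $N$ steps can be evaluated by two scans of length $\sqrt N$. Table~\ref{tab} compares the two proofs.

\begin{table}[htb]
\caption{Ingredients of the two proofs. Everything in the last column is proved below.}\label{tab}
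\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.38\textwidth}p{0.35\textwidth}}
\toprule
Task & \citet{ji} & This work\\
\midrule
Besov functions & Adaptive B-spline theorem (quoted) & Split the bad cubes (Lemma~\ref{lem:partition})\\
Local network & One CNN per B-spline (quoted) & One sorted table (Lemmas~\ref{lem:table}, \ref{lem:cube})\\
Chart boundaries & Approximate indicators and products, boundary-layer estimate (quoted) & The exact identity \eqref{eq:gate}\\
Assembly & Lemmas for composing, stacking, regrouping, rescaling and summing CNNs & One layer per instruction (Lemma~\ref{lem:program})\\
Covering number & Blockwise perturbation bounds & One recursion (Lemma~\ref{lem:cover})\\
Regression & Two risk bounds (quoted) & One exponential moment (Lemma~\ref{lem:stat})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Additional Related Work}
The restricted $\chi^2$-divergence in $\kappa$ appears in \citet{duan}. The approximation results closest to (II) concern fully connected networks on a cube. \citet{yarotsky18} used the bit extraction of \citet{bartlett} to reach depth $\eps^{-d/(2\alpha)}$ for H\"older functions with $\alpha\le1$. \citet{siegel} treats Besov spaces with $p\ge1$ by encoding a sparse vector at each scale, and \citet{yang} lets the width vary. \citet{nagler} obtains the optimal rate for H\"older balls with bounded weights. These rates are sharper than ours by a logarithm, and we use none of them.

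Our contribution is the route, and its individual devices are known. Adaptive subdivision is due to \citet{birman}. Digit interleaving and the storage of a dyadic partition as a sorted list come from \citet{morton} and \citet{gargantini}. Our two scans follow the memorization network of \citet{vardi}, with the Cantor-set encoding of \citet{siegelmann}. Narrow networks are viewed as register machines by \citet{kidger}, and \citet{oono} compute in the first row of a CNN. Squaring by tent maps is from \citet{yarotsky17}. Repairing grid boundaries by a median is from \citet{lu}, with versions using $O(d)$ copies in \citet{siegel} and \citet{nagler}. Lemmas~\ref{lem:cover} and~\ref{lem:stat} are standard in kind \citep{barron,gyorfi}, and the recursion over the horizon follows \citet{ji}.

\paragraph{Notation}
We write $u_+=\max(u,0)$, $\med$ for the median, and $\one$ for the all-ones vector. For $A\ge0$, the truncation $[u]_A=\med(-A,u,A)$ is $1$-Lipschitz in $u$. The open Euclidean ball with center $c$ and radius $\beta$ is $B_\beta(c)$. The dyadic cubes of level $k$ are the $2^{kd}$ half-open cubes of side $2^{-k}$ that tile $[0,1)^d$. Constants, including those in $O(\cdot)$, depend only on $d,\alpha,p,q,c_0,B,\omega$ and the surface area of $\cX$, all introduced below. They do not depend on $D$, $H$, $K$ or $\eps$.

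\section{Preliminaries}

\subsection{Time-inhomogeneous Markov Decision Process}

The process has state-action space $\cX=\mathcal S\times\mathcal A$, horizon $H$, transition kernels $P_h$, and rewards in $[0,1]$ with means $r_h$. Fix an initial distribution and a target policy $\pi$, and let $q_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. Set
\[
\cP_h^\pi f(x)=\EE f(s',a'),\qquad \cT_h^\pi f=r_h+\cP_h^\pi f,
\]
where $s'\sim P_h(\cdot\mid x)$ and $a'$ is the next action under $\pi$. The Q-functions satisfy $Q_{H+1}^\pi=0$, $Q_h^\pi=\cT_h^\pi Q_{h+1}^\pi$ and $0\le Q_h^\pi\le H$. The policy value is $v^\pi=\EE_{q_1^\pi}Q_1^\pi$.

\subsection{Riemannian Manifold}\label{sec:manifold}

Let $\cX\subset\RR^D$ be a compact smooth $d$-dimensional submanifold with reach $\omega>0$, so that every point at distance less than $\omega$ from $\cX$ has a unique nearest point in $\cX$. We use the atlas of \citet{ji}. Let $\beta<\omega/2$ be a fixed fraction of $\omega$, and cover $\cX$ by sets $U_i=\cX\cap B_\beta(c_i)$, $i\le m$, with $c_i\in\cX$. By a volume bound, $m=O(1)$ sets suffice \citep[Lemma~5.3]{niyogi}. Put
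\[
\phi_i(x)=\tfrac1{2\omega}V_i^\top(x-c_i)+\tfrac14\one,
\]
where the columns of $V_i$ are an orthonormal basis of the tangent space $T_{c_i}$. Then $\phi_i$ maps the larger set $\cX\cap B_{\omega/2}(c_i)$ diffeomorphically onto an open subset of $[0,\frac12]^d$.\footnote{For $x,y,c\in\cX$ one has $\sin\angle(y-x,T_x)\le\norm{y-x}_2/(2\omega)$ \citep[Theorem~4.18]{federer} and $\sin(\frac12\angle(T_x,T_c))\le\norm{x-c}_2/(2\omega)$ \citep{blw}. For $x,y\in B_{\omega/2}(c)$ both angles are below $30^\circ$, so no chord or tangent vector is orthogonal to $T_c$.}

\subsection{Besov Functions on Smooth Manifold}

Let $0<p,q\le\infty$, $d/p<\alpha<\infty$ and $r=\lfloor\alpha\rfloor+1$. For $g:\RR^d\to\RR$, let $\Delta_u^rg$ be the $r$-th difference with step $u$, and define
\[
w_{r,p}(g,t)=\sup_{\norm u_2\le t}\norm{\Delta_u^rg}_{L^p},\qquad
\norm g_{\Bes}=\norm g_{L^p}+\norm{t^{-\alpha}w_{r,p}(g,t)}_{L^q((0,\infty),\,dt/t)}.
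\]
As usual when $\alpha>d/p$, Besov functions are taken to be continuous. Fix a smooth partition of unity $\{\rho_i\}$ subordinate to $\{U_i\}$. Following \citet{liu}, define
\begin{equation}\label{eq:besov}
\norm f_{\Bes(\cX)}=\sum_{i=1}^m\norm{g_i}_{\Bes},\qquad
g_i=\begin{cases}(\rho_if)\circ\phi_i^{-1}&\text{on }\phi_i(U_i),\\0&\text{elsewhere.}\end{cases}
\end{equation}
This is the form in which \citet{ji} use the norm. Changing the smooth atlas or the cutoffs gives an equivalent norm \citep[Chapter~7]{triebel}.

Let $\Pi$ be the space of polynomials on $\RR^d$ of degree less than $r$ in each variable. Whitney's inequality on a uniform grid \citep[Sections~2 and~4]{devore} provides, for each $k\ge0$, a function $S_k$ that agrees with an element of $\Pi$ on each dyadic cube of level $k$ and satisfies
\begin{equation}\label{eq:whitney}
\norm{g-S_k}_{L^p([0,1)^d)}=O\big(w_{r,p}(g,2^{-k})\big)=O\big(2^{-k\alpha}\norm g_{\Bes}\big).
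\end{equation}
The second bound holds because $w_{r,p}(g,t)$ is nondecreasing in $t$.

\subsection{Convolutional Neural Network}

A CNN pads its input $x\in\RR^D$ to the matrix $[x\ 0\ \cdots\ 0]\in\RR^{D\times J}$, whose columns are called channels. It then applies layers
\[
Z\mapsto(\cW*Z+\mathcal B)_+,\qquad(\cW*Z)_{k,j}=\sum_{i=1}^I\sum_{l=1}^J\cW_{j,i,l}Z_{k+i-1,l},
\]
with rows beyond the $D$-th read as zero. The output is an affine function of the entries of the last matrix. As in \citet{ji}, $\cF(M,L,J,I,\tau_1,\tau_2)$ is the class with $M$ consecutive blocks of at most $L$ layers, at most $J$ channels and filter size at most $I$. Its convolutional parameters lie in $[-\tau_1,\tau_1]$ and its output parameters in $[-\tau_2,\tau_2]$. A seventh argument $V$ adds the constraint $\norm f_\infty\le V$.

We take $\tau_1=\tau_2=1$. Since we may insert zero weights, and identity layers after any layer, the class then consists of all networks with $ML$ layers, $J$ channels, filter size $I$ and parameters in $[-1,1]$.

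\section{Neural Fitted Q-Evaluation}

We observe independent datasets $\cD_1,\dots,\cD_H$. Each $\cD_h$ consists of $K$ i.i.d.\ triples $(x_{h,k},s'_{h,k},r_{h,k})$, where $x_{h,k}$ has an unknown law $q_h^{\pi_0}$ and the process generates the next state and the reward from $x_{h,k}$. Starting from $\widehat Q_{H+1}^\pi=0$, FQE computes, for $h=H,\dots,1$,
\begin{equation}\label{eq:fqe}
\widehat Q_h^\pi\in\operatorname*{arg\,min}_{f\in\cF}\sum_{k=1}^K\big(f(x_{h,k})-y_{h,k}\big)^2,\qquad
y_{h,k}=r_{h,k}+\EE_{a'\sim\pi}\,\widehat Q_{h+1}^\pi(s'_{h,k},a').
\end{equation}
Ties may be broken by any measurable rule. The estimate is $\widehat v^\pi=\EE_{q_1^\pi}\widehat Q_1^\pi$.

\section{Main Results}

The assumptions are those of \citet{ji}, except that they require $\alpha\ge d/p+1$.

\begin{assumption}[Low-dimensional state-action space]\label{as:space}
$\cX$ is a manifold as in Section~\ref{sec:manifold}, and $\cX\subset[-B,B]^D$.
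\end{assumption}

\begin{assumption}[Bellman completeness]\label{as:complete}
For some $0<p,q\le\infty$, $d/p<\alpha<\infty$ and $c_0>0$, we have $\norm{\cT_h^\pi f}_{\Bes(\cX)}\le c_0$ for all $h$ and all $f\in\cF$.
\end{assumption}

With $\cQ=\Bes(\cX)+\cF$ and the convention $0/0=0$, their mismatch coefficient is
\[
\kappa=\frac1H\sum_{h=1}^H\kappa_h,\qquad
\kappa_h^2=1+\chi^2_\cQ(q_h^\pi,q_h^{\pi_0})=\sup_{f\in\cQ}\frac{(\EE_{q_h^\pi}f)^2}{\EE_{q_h^{\pi_0}}f^2}.
\]

\begin{theorem}\label{thm:fqe}
There are constants $C_1,C$ with the following property. Let $K\ge2$, let $I\in[2,D]$ be any integer, and let $\cF=\cF(M,L,J,I,\tau_1,\tau_2,V)$ with
\begin{equation}\label{eq:size}
L=D,\quad J=C_1,\quad\tau_1=\tau_2=1,\quad M=\Big\lceil C_1(K/D^3)^{\frac d{4\alpha+2d}}\log K\Big\rceil,\quad V=H.
\end{equation}
Under Assumptions~\ref{as:space} and~\ref{as:complete},
\[
\EE|v^\pi-\widehat v^\pi|\le C\,D^{\frac{3\alpha}{2\alpha+d}}\,H^2\kappa\,K^{-\frac\alpha{2\alpha+d}}\log^{3/2}K.
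\]
\end{theorem}

Appendix~\ref{app:fqe} contains the proof. Three points relate the theorem to the original.

\noindent\textbf{(I) Strength of the statement.} Theorem~1 of \citet{ji} asserts this bound, with $\log^{5/2}K$, for a choice of architecture satisfying $V=H$ and
\begin{gather*}
L=O(\log K+D+\log D),\qquad J=O(D),\qquad\tau_1=O(1),\\
\log\tau_2=O(\log^2K+D\log K),\qquad M=O\big(K^{\frac d{2\alpha+d}}\big).
\end{gather*}
The choice \eqref{eq:size} meets each of these bounds, so their theorem follows.

\noindent\textbf{(II) Range of the regression target.} The function $\cT_h^\pi\widehat Q_{h+1}^\pi$ can be as large as $H+1$, while $\cF$ is bounded by $H$. The original proof does not treat this case. We compare $\widehat Q_h^\pi$ with the truncated target, which requires no change to the algorithm.

\noindent\textbf{(III) CNN architecture.} Our $M$ is about the square root of the permitted one, for a reason. The original construction carries the input through the blocks by identity filters, which needs $\tau_1\ge1$, whereas its covering estimate uses $JI\tau_1\le\frac12$. Appendix~\ref{app:depth} shows that neither choice works when $M\asymp K^{d/(2\alpha+d)}$. The following approximation theorem makes the smaller network sufficient.

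\begin{theorem}\label{thm:approx}
There is a constant $C_2$ with the following property. Suppose Assumption~\ref{as:space} holds, $\alpha>d/p$, $\eps\in(0,1]$, $2\le I\le D$, and
\[
J\ge C_2,\qquad ML\ge C_2\big(D\log D+\eps^{-\frac d{2\alpha}}\log(2/\eps)\big).
\]
If $\norm{f_0}_{\Bes(\cX)}\le c_0$, there is $\widetilde f$ with $\sup_\cX|\widetilde f-f_0|\le\eps$ such that $\widetilde f$ and all its truncations $[\widetilde f]_V$, $V>0$, belong to $\cF(M,L,J,I,1,1)$.
\end{theorem}

\subsection{Proof Overview of Theorem~\ref{thm:approx}}

Appendix~\ref{app:approx} carries out four steps.

\paragraph{Step 1: Run a program in a CNN.} The first row holds a constant number of registers, and a filter of size two shifts the input past it. From then on we only count instructions.

\paragraph{Step 2: Partition the cube.} Splitting a dyadic cube whenever its polynomial has error above $\eps$ yields $N=O(\eps^{-d/\alpha})$ cubes.

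\paragraph{Step 3: Look up the polynomial.} We sort the cubes by interleaved digits and store them on $\sqrt N$ pages, one weight per page. One scan finds the page and another finds the cube.

\paragraph{Step 4: Add the charts.} Each chart is injective on a ball larger than $U_i$, so a rough cutoff localizes it with no error.

\section{Conclusion}

The intrinsic-dimension rate of convolutional FQE follows from a dyadic subdivision, a table lookup and an elementary least-squares bound. Like other bit-extraction constructions, our approximating network uses weights of high precision. As in the original theorem, the guarantee concerns exact least-squares minimizers and does not address how to find them.

\appendix

\section{Proof of Theorem~\ref{thm:fqe}}\label{app:fqe}

The proof combines Theorem~\ref{thm:approx} with the covering bound of Lemma~\ref{lem:cover} and the regression bound of Lemma~\ref{lem:stat}.

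\begin{proof}
We may assume $\kappa<\infty$. By the definition of $\kappa_h$,
\begin{equation}\label{eq:shift}
|\EE_{q_h^\pi}f|\le\kappa_h\norm f_{L^2(q_h^{\pi_0})}
\end{equation}
for $f\in\cQ$. Since $0\in\cF$, the class $\cQ$ contains all smooth functions on $\cX$. By the Stone--Weierstrass theorem, \eqref{eq:shift} extends to every continuous $f$. Taking $f=1$ gives $\kappa\ge1$. As $|v^\pi-\widehat v^\pi|\le2H$, this settles the case $K<D^3$.

Let $K\ge D^3$ and $\eps=(D^3/K)^{\alpha/(2\alpha+d)}$. Both $\log D$ and $\log(2/\eps)$ are $O(\log K)$, and $ML=D\lceil C_1\eps^{-d/(2\alpha)}\log K\rceil$. Hence Theorem~\ref{thm:approx} applies if $C_1$ is a large enough integer, and Lemma~\ref{lem:cover} gives a $(1/K)$-net of $\cF$ with
\[
\log\cN=O\big(D(ML)^2\log K\big)=O\big(D^3\eps^{-d/\alpha}\log^3K\big)=O\big(K\eps^2\log^3K\big).
\]

Define the continuous function $e_h=\big|\widehat Q_h^\pi-[\cT_h^\pi\widehat Q_{h+1}^\pi]_H\big|$. Conditionally on $\cD_{h+1},\dots,\cD_H$, the pairs $(x_{h,k},y_{h,k})$ are i.i.d., $|y_{h,k}|\le2H$, and the regression function $\cT_h^\pi\widehat Q_{h+1}^\pi$ has Besov norm at most $c_0$. Since $1/K\le\eps^2$, Theorem~\ref{thm:approx} and Lemma~\ref{lem:stat} give
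\begin{equation}\label{eq:onestep}
\EE\norm{e_h}^2_{L^2(q_h^{\pi_0})}=O(H^2\eps^2\log^3K).
\end{equation}

Because $Q_h^\pi=[\cT_h^\pi Q_{h+1}^\pi]_H$ and truncation is $1$-Lipschitz,
\[
|\widehat Q_h^\pi-Q_h^\pi|\le e_h+\cP_h^\pi|\widehat Q_{h+1}^\pi-Q_{h+1}^\pi|.
\]
Integrate against $q_h^\pi$, use $\EE_{q_h^\pi}\cP_h^\pi f=\EE_{q_{h+1}^\pi}f$, and iterate over $h$. With \eqref{eq:shift}, this yields
\[
|\widehat v^\pi-v^\pi|\le\sum_{h=1}^H\EE_{q_h^\pi}e_h\le\sum_{h=1}^H\kappa_h\norm{e_h}_{L^2(q_h^{\pi_0})}.
\]
By \eqref{eq:onestep} and Jensen's inequality, the right side has expectation $O(H^2\kappa\,\eps\log^{3/2}K)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Throughout this appendix, $\eps\in(0,1]$ and $\ell=\log(2/\eps)$.

\subsection{Running a Program in a CNN}

A \emph{program} acts on real registers. One is a read-only input register, which starts at $x_1$, and the others start at $0$. The program is a fixed list of instructions of three kinds:
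\begin{enumerate}
\item[(a)] set a register to an affine function of the registers, with all coefficients in $[-1,1]$;
\item[(b)] replace a register $u$ by $u_+$;
\item[(c)] advance the input register from $x_l$ to $x_{l+1}$.
\end{enumerate}
Its output is the final value of a designated register. Its \emph{cost} is the number of instructions.

\begin{lemma}\label{lem:program}
A program with $n$ registers and cost $T$ is computed by a CNN with $T+1$ layers, $2n$ channels, filter size $2$ and parameters in $[-1,1]$.
\end{lemma}

\begin{proof}
Give each register $u$ two channels, whose first entries hold $u_+$ and $(-u)_+$. The first layer writes the whole vectors $x_+$ and $(-x)_+$ into the channels of the input register. Each further layer performs one instruction and copies the unaffected channels, which is possible because they are nonnegative. For (a), apply the affine function and its negative to the differences $u_+-(-u)_+$, using filters of size one. For (b), set the second channel of $u$ to zero. For (c), apply the filter $(0,1)$ to the two input channels, which shifts them up by one row. The output layer takes the difference of two entries of the first row.
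\end{proof}

All programs below use $O(1)$ registers. Loops are unrolled and scratch registers are reused, so costs add. We need three elementary operations.

\emph{Arithmetic.} By repeated doubling, an affine function with coefficients bounded by $A\ge2$ costs $O(\log A)$. Since $\max(u,v)=u+(v-u)_+$, the maximum, minimum or median of $O(1)$ registers costs $O(1)$.

\emph{Tests.} For $0<\delta\le\frac12$, the function $\theta_\delta(u)=\med(0,1+u/\delta,1)$ costs $O(\log(1/\delta))$. It equals the indicator of $u\ge0$ unless $-\delta<u<0$. For a bit $e$ and $y,y'\in[0,1]$, the assignment $y\leftarrow(y-e)_++(y'+e-1)_+$ performs ``if $e=1$ then $y\leftarrow y'$''.

\emph{Polynomials.} A fixed polynomial on a fixed box can be evaluated within $\delta\le\frac12$ at cost $O(\log(1/\delta))$. Indeed, the tent map $\psi(u)=2\min(u,1-u)$ on $[0,1]$ satisfies $4u(1-u)=\psi(u)+\psi(u)(1-\psi(u))$. Iterating gives $|u^2-u+\sum_{j=1}^n4^{-j}\psi^{\circ j}(u)|\le4^{-n}$, and this sum costs $O(n)$. Rescaling and the identity $4uv=(u+v)^2-(u-v)^2$ give products. A fixed polynomial needs $O(1)$ products of bounded numbers, each of which magnifies earlier errors by $O(1)$.

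\subsection{Partitioning the Cube}

\begin{lemma}\label{lem:partition}
Let $\norm g_{\Bes}\le c_0$. Then $g=O(1)$ on $[0,1)^d$, and $[0,1)^d$ has a partition into $O(\eps^{-d/\alpha})$ dyadic cubes of level $O(\ell)$, on each of which $g$ is uniformly within $\eps$ of an element of $\Pi$.
\end{lemma}

\begin{proof}
We use only \eqref{eq:whitney} and $\norm g_{L^p([0,1)^d)}\le c_0$. These bounds persist when $p$ is lowered, so we may assume $p<\infty$ and still have $\gamma=\alpha-d/p>0$. Define
\[
\norm u_{(k)}=\Big(\sum_{\Omega\text{ of level }k}\norm u_{L^\infty(\Omega)}^p\Big)^{1/p},
\]
which is nondecreasing in $k$. All quasi-norms on $\Pi$ are equivalent. After rescaling each cube, this gives, for $j\ge k$,
\[
\norm{S_{j+1}-S_j}_{(k)}\le\norm{S_{j+1}-S_j}_{(j+1)}=O\big(2^{jd/p}\norm{S_{j+1}-S_j}_{L^p}\big)=O(2^{-j\gamma}).
\]
Thus $S_j$ converges in $L^\infty$, and its limit is $g$ by \eqref{eq:whitney}. Since $\norm\cdot_{(k)}^{\min(p,1)}$ is subadditive, summing over $j\ge k$ gives $\norm{g-S_k}_{(k)}=O(2^{-k\gamma})$. The case $k=0$ bounds $g$, because $\norm{S_0}_{(0)}=O(\norm{S_0}_{L^p})=O(1)$.

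Call a cube $\Omega$ of level $k$ \emph{bad} if $\sup_\Omega|g-S_k|>\eps$. The number of bad cubes of level $k$ is at most
\[
\min\big\{2^{kd},\ O(\eps^{-p}2^{-k\gamma p})\big\}.
\]
So there are none beyond level $O(\ell)$. Using the first bound when $2^k\le\eps^{-1/\alpha}$ and the second otherwise, we find $O(\eps^{-d/\alpha})$ bad cubes in all. Start from $[0,1)^d$ and split bad cubes into their $2^d$ children until none remains.
\end{proof}

\subsection{Looking Up the Polynomial}

Let $G_b=2^{-b}\ZZ\cap[0,1)$ be the set of numbers with $b\ge1$ binary digits.

\begin{lemma}\label{lem:table}
If $F:G_b\to G_b$ is constant on each of $N$ intervals that partition $G_b$, then $F$ can be computed exactly at cost $O(b\sqrt N)$.
\end{lemma}

\begin{proof}
Let $n=\lceil\sqrt N\rceil$. List the left endpoints of the intervals as $0=t_1\le\dots\le t_{n^2}$, repeating the last one if necessary. Given $t\in G_b$, we need the last record $(t_j,F(t_j))$ with $t_j\le t$. A comparison in $G_b$ is made exactly by $\theta_{2^{-b}}$, at cost $O(b)$.

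Divide the records into $n$ pages of $n$ consecutive records. Store the bits $e_1,\dots,e_{2bn}$ of a page as the number $w=\sum_k2e_k3^{-k}\in[0,1]$. Then $w\le\frac13$ if $e_1=0$, and $w\ge\frac23$ if $e_1=1$. Hence
\[
e\leftarrow\theta_{1/3}(w-\tfrac23),\qquad w\leftarrow3w-2e
\]
reads and removes the first bit at cost $O(1)$. Starting from $w=y=0$, make two scans.
\begin{enumerate}
\item For each page in order: if $t$ is at least its first endpoint, set $w$ to the number storing that page. These endpoints and numbers are constants of the program.
\item Repeat $n$ times: read $2b$ bits from $w$, accumulating them into a record $(t',y')$, and if $t\ge t'$ set $y\leftarrow y'$.
\end{enumerate}
The first scan selects the page containing the required record, and the second ends with $y=F(t)$. Each costs $O(bn)$.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $\norm g_{\Bes}\le c_0$. Given $z\in[0,\frac12]^d$ in $d$ registers, a program of cost $O(\eps^{-d/(2\alpha)}\ell)$ computes $g(z)$ within $3\eps$.
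\end{lemma}

\begin{proof}
Take the partition of Lemma~\ref{lem:partition}. On a cube of level $j$ with corner $z_0$, the polynomial is $O(1)$, so its coefficients in the variable $2^j(z-z_0)$ are $O(1)$. Its $r^d$ coefficients in the variable $z$ therefore lie in $(-A,A)$, for some $A\ge2$ with $\log A=O(\ell)$. Choose $k=O(\ell)$ larger than all the levels and such that $2r^dA2^{-k}\le\eps$. We can take $A$ and $k$ independent of $g$. Round each coefficient to the form $A(2y_\nu-1)$ with $y_\nu\in G_{kd}$. This changes each polynomial by at most $\eps$ on $[0,1)^d$.

For $z\in[0,1)^d$, let $t(z)\in G_{kd}$ have as its binary digits the first digits of $z_1,\dots,z_d$, then their second digits, and so on up to the $k$-th. A dyadic cube of level $j\le k$ is specified by the first $jd$ digits of $t(z)$, so it corresponds to an interval of $G_{kd}$. Each $y_\nu$ is thus a step function of $t(z)$ with $O(\eps^{-d/\alpha})$ steps.

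Put $\delta=2^{-k}/(2d+1)$. Starting from $u=z$ and $t=0$, run the bisection
\begin{equation}\label{eq:bisect}
e\leftarrow\theta_\delta(u_l-2^{-j}),\qquad u_l\leftarrow u_l-2^{-j}e,\qquad t\leftarrow t+2^{-(j-1)d-l}e
\end{equation}
for $j=1,\dots,k$ and $l=1,\dots,d$. It returns $t(z)$ provided no coordinate of $z$ lies in $E=2^{-k}\ZZ+(-\delta,0)$. Now look up the $y_\nu$ by Lemma~\ref{lem:table}, evaluate the fixed polynomial $\sum_\nu(2y_\nu-1)z^\nu$ of $(y,z)$ within $\eps/A$, and multiply by $A$. Under the same proviso, the result is within $3\eps$ of $g(z)$. The cost is $O(\ell^2+\eps^{-d/(2\alpha)}\ell)=O(\eps^{-d/(2\alpha)}\ell)$.

To remove the proviso, let $z\in[0,\frac12]^d$. For $s=0,\dots,2d$, build this program for the translate $g(\cdot-s\delta\one)$, which has the same Besov norm, and run it at $z+s\delta\one\in[0,1)^d$. The sets $E-s\delta$ are disjoint, so each coordinate of $z$ spoils at most one run. At least $d+1$ of the $2d+1$ outputs are within $3\eps$ of $g(z)$, and hence so is their median.
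\end{proof}

\subsection{Adding the Charts}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Define $g_1,\dots,g_m$ from $f_0$ by \eqref{eq:besov}. By Lemma~\ref{lem:partition}, they are bounded by a constant $A_0$. Put $\eta=(\omega^2/4-\beta^2)/3$.

In one pass over $x_1,\dots,x_D$, accumulate each vector $\phi_i(x)$ exactly, and a number $d_i$ within $\eta$ of $\norm{x-c_i}_2^2$. It suffices to compute each square within $\eta/D$, so the pass costs $O(D\log D)$. The cutoff
\[
\lambda_i=\frac{A_0}\eta\Big(\frac{\omega^2}4-\eta-d_i\Big)_+
\]
is at least $A_0$ on $U_i$ and vanishes on $\cX\setminus B_{\omega/2}(c_i)$. We claim that
\begin{equation}\label{eq:gate}
\rho_i(x)f_0(x)=\big[g_i(\phi_i(x))\big]_{\lambda_i}\qquad\text{for all }x\in\cX.
\end{equation}
On $U_i$ the truncation is inactive. Outside $B_{\omega/2}(c_i)$ both sides vanish. In between, injectivity of the chart gives $\phi_i(x)\notin\phi_i(U_i)$, so both sides vanish again.

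By Lemma~\ref{lem:cube}, applied with $\eps/(3m)$, we can compute a function $\widetilde g_i$ within $\eps/m$ of $g_i$ on $[0,\frac12]^d$. This cube contains $\phi_i(x)$ whenever $\lambda_i>0$. Since $|f_0|\le mA_0$, \eqref{eq:gate} shows that
\[
\widetilde f(x)=\Big[\sum_{i=1}^m\big[\widetilde g_i(\phi_i(x))\big]_{\lambda_i}\Big]_{mA_0}
\]
is within $\eps$ of $f_0$ on $\cX$. To compute $[\widetilde f]_V$, replace $mA_0$ by $\min(V,mA_0)$. In either case the total cost is $O(D\log D+\eps^{-d/(2\alpha)}\ell)$, and Lemma~\ref{lem:program} completes the proof.
\end{proof}

\section{Proof of CNN Class Covering Number}

\begin{lemma}\label{lem:cover}
Let $J=O(1)$, $2\le I\le D$, $T=ML$ and $\delta\in(0,1]$. Every $\cF\subset\cF(M,L,J,I,1,1)$ contains a $\delta$-net, for the uniform norm on $\cX$, whose size $\cN$ satisfies
\[
\log\cN=O\big(DT\,(T\log D+\log(1/\delta))\big).
\]
\end{lemma}

\begin{proof}
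We may assume $B\ge1$. Count the output as layer $T+1$. Each unit is an affine function of the preceding layer with at most $\Lambda=JD+1$ coefficients, all in $[-1,1]$, possibly followed by a ReLU. So the units of layer $t$ are bounded by $B\Lambda^t$. If every parameter moves by at most $\eta$ within $[-1,1]$, the largest change $a_t$ in layer $t$ satisfies $a_0=0$ and $a_t\le\Lambda a_{t-1}+\eta B\Lambda^t$. Thus $a_{T+1}\le(T+1)B\Lambda^{T+1}\eta$. Choose $\eta$ to make this bound equal to $\delta$. Divide the range of each of the $O(DT)$ parameters into $\lceil2/\eta\rceil$ equal intervals, and keep one member of $\cF$ from each cell that contains one.
\end{proof}

\section{Statistical Result for Bounded Least Squares}

\begin{lemma}\label{lem:stat}
Let $(x_k,y_k)_{k\le K}$ be i.i.d.\ copies of $(x,y)$, with $x\sim\mu$, $|y|\le2H$ and $f_0(x)=\EE[y\mid x]$. Let $\cF$ be a class of functions bounded by $H$ that contains a uniform $\delta$-net of size $\cN$. Suppose $[\widetilde f]_H\in\cF$ for some $\widetilde f$ with $\norm{\widetilde f-f_0}_\infty\le\eps$. Then any least-squares estimator $\widehat f$ over $\cF$ satisfies
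\[
\EE\big\lVert\widehat f-[f_0]_H\big\rVert_{L^2(\mu)}^2\le2\eps^2+\frac{144H^2\log\cN}K+18H\delta.
\]
\end{lemma}

\begin{proof}
Put $\bar f=[f_0]_H$ and $\xi_f=(f(x)-y)^2-(\bar f(x)-y)^2$. Let $\cR(f)$ be the mean of $\xi_f$ and $\widehat\cR(f)$ its sample mean. Since $\bar f(x)$ is the projection of $f_0(x)$ onto $[-H,H]$, every $f\in\cF$ satisfies
\begin{equation}\label{eq:proj}
\EE[\xi_f\mid x]=(f-f_0)^2-(\bar f-f_0)^2\ge(f-\bar f)^2.
\end{equation}
It therefore suffices to bound $\EE\cR(\widehat f)$.

Let $f^*=[\widetilde f]_H$. At each point, either $\widetilde f$ and $f_0$ lie beyond the same end of $[-H,H]$, so that $f^*=\bar f$, or $f^*$ lies between them, so that $|f^*-f_0|\le\eps$. The equality in \eqref{eq:proj} then gives $\cR(f^*)\le\eps^2$.

For $f,f'$ bounded by $H$ we have $|\xi_f-\xi_{f'}|\le6H|f(x)-f'(x)|$. Taking $f'=\bar f$ and using \eqref{eq:proj} gives $|\xi_f|\le12H^2$ and $\EE\xi_f^2\le36H^2\cR(f)$. Set $\lambda=1/(72H^2)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
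\[
\EE e^{-\lambda\xi_f}\le1-\lambda\cR(f)/2\le e^{-\lambda\cR(f)/2}.
\]
By independence, $Z_f=\cR(f)/2-\widehat\cR(f)$ satisfies $\EE e^{\lambda KZ_f}\le1$. By Jensen's inequality, the maximum of $Z_f$ over the net has expectation at most $\log\cN/(\lambda K)$. Moving from any $f\in\cF$ to the net changes $Z_f$ by at most $9H\delta$. Finally, $\widehat\cR(\widehat f)\le\widehat\cR(f^*)$, so
\[
\EE\cR(\widehat f)\le2\,\EE Z_{\widehat f}+2\cR(f^*)\le\frac{144H^2\log\cN}K+18H\delta+2\eps^2.\qedhere
\]
\end{proof}

\section{A Remark on the Number of Blocks}\label{app:depth}

This appendix is not used in the proofs. It shows what goes wrong if $M\asymp K^{d/(2\alpha+d)}$, with $D$ fixed and $K\to\infty$.

Suppose first that $JI\tau_1\le\frac12$. Every layer then contracts distances in the maximum norm by a factor of at least two. Each network varies over $\cX$ by at most $2BJD\tau_22^{-M}$, which tends to zero when $\log\tau_2=O(\log^2K+D\log K)$. In the limit, the class approximates only constants.

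Suppose instead that $\tau_1,\tau_2\ge1$ and that $J$ exceeds a suitable absolute constant. Take $d>2\alpha$, $H=1$, all rewards equal to $1$, and transitions that do not depend on $x$. Let the data be on-policy, with $x_1$ uniform on $[0,1]$. Put $b=\lceil2\log_2K\rceil$. Bisection as in \eqref{eq:bisect}, with $\delta=4^{-b}$, rounds $x_1$ down to $G_b$ outside a set of probability at most $K^{-2}$. Apply Lemma~\ref{lem:table} to the function equal to $\frac12$ at the rounded sample points and $0$ elsewhere, then double the output and truncate it at $1$. The resulting network has $O(\sqrt K\log K)=o(M)$ layers, so it belongs to $\cF$ for large $K$. With probability at least $1-1/K$ it fits the data exactly, and is then a minimizer in \eqref{eq:fqe}. It gives $|\widehat v^\pi|\le2/K$, although $v^\pi=1$.

\end{document}
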